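# Nonmyopic Gaussian Process Optimization with Macro-Actions in Time Polylogarithmic in 1/ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents a deterministic $\epsilon$-Bayes-optimal policy for nonmyopic adaptive *Gaussian process optimization* (GPO) with $H$ stages of macro-actions of length $\kappa$. For fixed $\kappa$ and $H$, its planning time is polynomial in $\log(1/\epsilon)$. In contrast, the $\epsilon$-Macro-GPO policy of Kharkovskii, Ling, and Low needs about $\epsilon^{-2(H-1)}$ operations, and later multilevel Monte Carlo methods need about $\epsilon^{-2}$. To achieve this, we solve the Bellman equations in rational functions, using cubature nodes that move with the observations. The degree of the polynomial is $\mathcal O(\kappa)^{2H}$, and we show that degree $\kappa^{\Omega(H)}$ in the combined input length and precision is necessary under the exponential time hypothesis. We also reduce the number of samples per stage in the original guarantee from $\mathcal O(\kappa^{2H}\epsilon^{-2}\log(\kappa A/\epsilon))$ to $\mathcal O(\kappa^2\epsilon^{-2}\log A)$, where $A$ is the number of candidate macro-actions.

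## I. Introduction

*Bayesian optimization* (BO) searches for large values of an unknown function by maintaining a *Gaussian process* (GP) belief about it. When the budget of evaluations is finite, each decision should account for the later ones. Kharkovskii, Ling, and Low [1] formulated this problem for an agent that plans $H$ stages ahead and, in each stage, executes one of at most $A$ macro-actions visiting $\kappa$ locations. Their main result [1, Theorem 3] bounds the expected performance loss by $\epsilon$ using
$$N=\mathcal O\big(\kappa^{2H}\epsilon^{-2}\log(\kappa A/\epsilon)\big)\tag{1}$$
samples for every expectation in the search tree.

Unfortunately, these samples multiply across stages, so the tree has order $\epsilon^{-2(H-1)}$ nodes, up to logarithmic factors. The earlier deterministic scheme of [2] also needs a power of $1/\epsilon$ samples per stage.

Multilevel Monte Carlo has since removed $H$ from the exponent of $\epsilon$. The work of [5] attains cost $\tilde{\mathcal O}(\epsilon^{-2})$ for two- and three-step lookahead in BO. For nested expectations of any fixed depth, cost $\mathcal O(\epsilon^{-2-\delta})$ is attainable for every $\delta>0$ [6], [7] (see also [8]), and a quantum computer attains $\tilde{\mathcal O}(\epsilon^{-1})$ [7]. Kernel quadrature gives better powers of $1/\epsilon$ for sufficiently smooth integrands [9]. In all these bounds, each further digit of accuracy multiplies the cost by a constant factor. Yet a GP planner knows its model exactly and is not confined to simulating it. This raises a question: *Can an $\epsilon$-Bayes-optimal macro-action policy be computed in time polynomial in $\log(1/\epsilon)$, and how must the degree of that polynomial depend on $\kappa$ and $H$?*

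The difficulty is that each maximization in the Bellman equations creates kinks along curved hypersurfaces. The expectation in the preceding stage need not smooth them out, since a macro-action may reveal nothing in the relevant direction. The kinks also move with the earlier observations.

This paper answers the question (Section III). Our main result is a deterministic policy whose planning time is polynomial in $\log(1/\epsilon)$, of degree $\mathcal O(\kappa)^{2H}$ (Theorem 3). It assumes neither smooth value functions nor a gap between macro-actions. The key step integrates out the $\kappa$ measurements of a macro-action, uniformly in the earlier observations, while raising the size of a rational approximation only to the power $\mathcal O(\kappa^2)$ (Theorem 2). We then prove a conditional lower bound with degree $\kappa^{\Omega(H)}$ (Theorem 4). For moderate accuracy, where sampling remains preferable, we also improve (1) directly (Theorem 1).

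Several ingredients come from earlier work. Rational approximation of kinks is due to Newman [10], and it was developed into polynomial-time integration and maximization of univariate functions in [11], [12]. Slicing an integral at critical values and treating the slices as periods is used in [13] to compute the volume of a fixed semi-algebraic set. We bound such periods uniformly by a classical curvature estimate from Hodge theory [14]–[17].

## II. Modeling the Phenomenon with a Gaussian Process

### A. Notations and Preliminaries

We use the model of [1]. Let $\mathcal S$ be a finite set of locations. In stage $t$, the agent selects a macro-action $s_t$ from a nonempty set $\mathcal A(s_{t-1})\subseteq\mathcal S^\kappa$ of size at most $A$ and observes $z_t\in\mathbb R^\kappa$. The data $d_t=\langle\mathbf s_t,\mathbf z_t\rangle$ list all locations and measurements so far, including the prior data $d_0$. We assume $A,H\ge2$ and $0<\epsilon\le1/2$. In all theorems and proofs below, $\mathcal O(\cdot)$ hides only absolute constants.

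### B. Gaussian Process (GP)

The phenomenon $(y_s)_{s\in\mathcal S}$ is a zero-mean GP with an arbitrary covariance function whose variances are at most $\sigma_y^2$. Measurements carry independent Gaussian noise of variance $\sigma_n^2>0$. Given $d_t$, the vector $z_{t+1}$ is Gaussian with mean and covariance
$$\mu_{s_{t+1}|d_t}=\Sigma_{s_{t+1}\mathbf s_t}\Sigma_{\mathbf s_t\mathbf s_t}^{-1}\mathbf z_t,\qquad
\Sigma_{s_{t+1}|\mathbf s_t}=\Sigma_{s_{t+1}s_{t+1}}-\Sigma_{s_{t+1}\mathbf s_t}\Sigma_{\mathbf s_t\mathbf s_t}^{-1}\Sigma_{\mathbf s_ts_{t+1}},$$
where the matrices on the right are covariances of noisy measurements. The matrix $\Sigma_{s_{t+1}|\mathbf s_t}\succeq\sigma_n^2I$ does not depend on $\mathbf z_t$.

## III. ε-Bayes-Optimal Macro-GPO at High Precision

### A. Problem Formulation

For an exploration weight $\beta\ge0$, the reward and the value of a policy $\pi$ are
$$R(s_{t+1},d_t)\triangleq\mathbf 1^\top\mu_{s_{t+1}|d_t}+0.5\beta\log|I+\sigma_n^{-2}\Sigma_{s_{t+1}|\mathbf s_t}|,\qquad V_0^\pi\triangleq\mathbb E\sum_{t=0}^{H-1}R(s_{t+1},d_t).$$
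The expectation includes any randomness of $\pi$. Let $V_0^*\triangleq\max_\pi V_0^\pi$. A policy is *$\epsilon$-Bayes-optimal* if $V_0^*-V_0^\pi\le\epsilon$.

Time is measured in bit operations. The input lists the macro-actions, the rational covariances, $\sigma_n^2$, $\beta$, $d_0$, and $H$ in unary. Its length is denoted by $L$. The planner may request binary digits of each new measurement, and the integer parts of the measurements count toward $L$.

The feasible sequences $v=(s_1,\ldots,s_t)$ form a tree of depth $H$. Let $\mathrm{ch}(v)$ be the set of children of $v$, and let $v_t$ be the node reached in stage $t$. Define the *innovation*
$$x_t\triangleq\Psi_{v_t}^{-1}(z_t-\mu_{s_t|d_{t-1}}),$$
where $\Psi_{v_t}$ is the Cholesky factor of $\Sigma_{s_t|\mathbf s_{t-1}}$. This change of variables is applied to one stage at a time in [1]. Applying it to the whole history gives the following normal form (Appendix A).

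**Lemma 1.** *Under every policy, $x_t$ is standard Gaussian given the past and $v_t$. For each leaf $w$, the sum of the rewards along $w$ is an affine function*
$$\ell_w(x)=c_w+\sum_{t<H}g_{w,t}^\top x_t,\qquad \sum_{t<H}\|g_{w,t}\|^2\le(\kappa H\sigma_y)^2 .$$
*Define $U_w\triangleq\ell_w$ at the leaves and, for $v$ of depth $1\le t<H$,*
$$U_v(x_1,\ldots,x_{t-1})\triangleq\mathbb E_{x_t}\max_{v'\in\mathrm{ch}(v)}U_{v'}(x_1,\ldots,x_t).\tag{2}$$
*Then $V_0^*=\max_{v\in\mathrm{ch}(v_0)}U_v$, and every policy satisfies*
$$V_0^*-V_0^\pi=\sum_{t=0}^{H-1}\mathbb E\Big[\max_{v\in\mathrm{ch}(v_t)}U_v-U_{v_{t+1}}\Big].\tag{3}$$

### B. Stochastic Sampling

The sampled Bellman equations of [1] amount to replacing every expectation in (2) by an average over $N$ fresh samples. In each stage, the *sampling policy* selects the macro-action with the largest resulting estimate. The next result is proved in Appendix B.

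**Theorem 1.** *The sampling policy is $\epsilon$-Bayes-optimal whenever*
$$N\ge\frac{\kappa^2H^6\sigma_y^2\ln A}{2\epsilon^2}.$$

*Remark 1.* Compared with (1), the factor $\kappa^{2H}$ becomes $\kappa^2$ and the term $\log(\kappa/\epsilon)$ disappears. So does the factor $H!\,(1+\sigma_y^2/\sigma_n^2)^{2H}$ hidden in (1). The fallback to most likely observations in [1] is not needed. The proof combines Lemma 1 with the sparse sampling argument of [3] and the upward bias observed in [4].

### C. Rational ε-Macro-GPO

The search tree of Theorem 1 still has order $\epsilon^{-2(H-1)}$ nodes. To avoid building it, we compute a closed-form approximation of each $U_v$.

**Definition 1.** A *fraction of size $S$* is a quotient $p/q$ of integer polynomials such that $q\ge1$ at every real point, both total degrees are at most $S$, and the absolute values of the coefficients of each polynomial sum to at most $2^S$.

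A maximum of fractions is easy to approximate by a fraction (Lemma 5 in Appendix F). The following result handles the expectation over a whole macro-action (see Appendix C for the proof).

**Theorem 2.** *Let $g(x,u)$, with $u\in\mathbb R^r$, be a fraction of size $S\ge2$ in $n\le S$ variables, and let $\eta\ge2^{-S}$. Suppose that $|g|\le\eta$ at all points of $[-2,2]^n$ with $\|u\|_\infty>1/2$. Then one can compute, in time $S^{\mathcal O(r^2n)}$, a fraction $\tilde g$ of size $S^{\mathcal O(r^2)}$ such that*
$$\Big|\tilde g(x)-\int_{[-2,2]^r}g(x,u)\,\mathrm du\Big|\le2^{\mathcal O(r)}\eta\qquad\text{for all }x\in[-2,2]^{n-r}.$$

Our *rational $\epsilon$-Macro-GPO policy* has three steps, which are specified in Appendix D:

1. Project each innovation onto the directions that affect later rewards.
2. Work backward through (2), using Lemma 5 and Theorem 2 to approximate each $U_v$ by a fraction.
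3. In each stage, evaluate these fractions at the observed innovations and select the macro-action with the largest value.

Let $\Lambda\triangleq2+\kappa H\sigma_y+\max_w|c_w|$ denote the scale of the rewards, and note that $\log\Lambda\le L^{\mathcal O(1)}$. We can now state our main result.

**Theorem 3.** *Let $r\triangleq\min\{\kappa,A^{H-1}\}$. The rational $\epsilon$-Macro-GPO policy is deterministic and $\epsilon$-Bayes-optimal. For an absolute constant $C$, its total time is at most*
$$A^H\big(L+\log(1/\epsilon)\big)^{C}+\big(A+\log(\Lambda/\epsilon)\big)^{(Cr)^{2H}}.$$

*Remark 2.* Treat $H$ as a constant, as in (1). The time is then polynomial in $L$ and $\log(1/\epsilon)$ as soon as *either* $\kappa$ *or* $A$ is bounded. In particular, it is polynomial in both $\kappa$ and $\log(1/\epsilon)$ for an agent with a bounded number of arbitrarily long macro-actions, such as the underwater vehicle of [1].

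*Remark 3.* The proof accesses the covariances only through approximations. It therefore also covers every kernel that can be evaluated to $j$ digits in time polynomial in $L$ and $j$, including the squared exponential kernel.

### D. Optimality of the Degree

For $\kappa\ge2$, the time in Theorem 3 is at most $(L+\log(1/\epsilon))^{\kappa^{\mathcal O(H)}}$. The *exponential time hypothesis* (ETH) [18] implies that 3-SAT with $n$ variables cannot be decided in time $2^{o(n)}$. Under ETH, the degree is optimal up to the constant multiplying $H$ (Appendix E).

**Theorem 4.** *Assume ETH. There is an absolute constant $c>0$ such that no deterministic algorithm finds the first macro-action of an $\epsilon$-Bayes-optimal deterministic policy in time $\mathcal O\big((L+\log(1/\epsilon))^{\kappa^{cH}}\big)$ on all instances with $A=\kappa$ and $\beta=0$. This remains true if $\kappa\ge2$ is fixed, or if instead $H$ is fixed and sufficiently large.*

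## IV. Discussion

The table compares the dependence of the cost on $\epsilon$ when all other parameters are fixed.

| Method | Computation | Cost |
|---|---|---|
| $\epsilon$-Macro-GPO [1] | randomized | $\tilde{\mathcal O}(\epsilon^{-2(H-1)})$ |
| Multilevel Monte Carlo [6], [7] | randomized | $\mathcal O(\epsilon^{-2-\delta})$ |
| Quantum multilevel Monte Carlo [7] | quantum | $\tilde{\mathcal O}(\epsilon^{-1})$ |
| Theorem 3 | deterministic | polynomial in $\log(1/\epsilon)$ |

The multilevel methods need only a simulator, and in that model their rates are nearly optimal. Theorem 3 escapes this limit by using the known Gaussian model. Its degree is large, so it is an asymptotic result, and we make no claim of practical speed. Theorem 4 uses specially constructed covariances, and it does not exclude bounds of the form $f(\kappa,H)\,(L+\log(1/\epsilon))^{\mathcal O(1)}$.

## V. Conclusion

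This paper has shown that $\epsilon$-Bayes-optimal planning with macro-actions takes time polynomial in the input length and $\log(1/\epsilon)$ for fixed $\kappa$ and $H$. Under ETH, the best uniform bound on the degree is $\kappa^{\Theta(H)}$. For stochastic sampling, in contrast, the factor $\kappa^{2H}$ in (1) can be replaced by $\kappa^2$.

## Appendix A: Proof of Lemma 1

The first claim follows from the posterior formulas. Along a fixed leaf, the measurements are affine in the innovations and the rewards are affine in the measurements. Hence $\ell_w$ is affine.

Suppose that the agent follows $w$ regardless of what it observes. Then $(\sum_t\|g_{w,t}\|^2)^{1/2}$ is the standard deviation of $\ell_w$. Up to a constant, $\ell_w$ is a sum of $\kappa H$ posterior means. Each is a conditional expectation of some $y_s$, so it has standard deviation at most $\sigma_y$. The triangle inequality in $L^2$ gives the stated bound.

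For any policy, $V_0^\pi=\mathbb E\,U_{v_H}$, and $\mathbb E\,U_{v_t}=\mathbb E\max_{v\in\mathrm{ch}(v_t)}U_v$ for $1\le t<H$ by (2). So the right side of (3) telescopes to $\max_{v\in\mathrm{ch}(v_0)}U_v-V_0^\pi$. It is nonnegative, and it vanishes for the policy that maximizes $U_v$ in each stage. This proves the remaining claims. ∎

## Appendix B: Proof of Theorem 1

Let $\hat U_v$ be the sampled version of $U_v$. Jensen's inequality and backward induction give $\mathbb E\hat U_v\ge U_v$.

Regard $\hat U_v$ as a function of all the standard Gaussian samples used to compute it. It is a maximum of affine functions, one for each way of fixing the choices in the sampled tree. Each of these is an average of leaf functions $\ell_w$ over some number $M$ of sampled paths, and each sample lies on at most $M/N$ of these paths. By the Cauchy–Schwarz inequality, its squared gradient norm is at most
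$$\frac1{M^2}\cdot\frac MN\sum_{\text{paths}}\sum_t\|g_{w,t}\|^2\le\frac{(\kappa H\sigma_y)^2}N .$$
Thus $\hat U_v$ is Lipschitz with constant $K\triangleq\kappa H\sigma_y/\sqrt N$.

A $K$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2K^2/2}$ for all $\lambda$ [19, Theorem 5.5]. The expected maximum of $A$ such centered variables is therefore at most $K\sqrt{2\ln A}$.

Let $e_t$ be the supremum of $\mathbb E\max_{v\in\mathrm{ch}(v_t)}(\hat U_v-U_v)$ over histories of length $t$. Then $e_{H-1}=0$. For $t<H-1$, each child satisfies $\mathbb E\hat U_v-U_v\le e_{t+1}$, so $e_t\le e_{t+1}+K\sqrt{2\ln A}$.

The selected child $\hat v$ satisfies $\mathbb E\hat U_{\hat v}\ge\max_v\mathbb E\hat U_v\ge\max_vU_v$. Its expected loss in (3) is thus at most $\mathbb E[\hat U_{\hat v}-U_{\hat v}]\le e_t$. Summing over $t$ bounds the total loss by $\frac12H^2K\sqrt{2\ln A}\le\epsilon$. ∎

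## Appendix C: Proof of Theorem 2

The symbols in this appendix are local to it. We write $E$ for a quantity of order $S^{\mathcal O(r)}$ that may increase from one occurrence to the next. Lemmas 5–7 and the rules for computing with fractions are in Appendix F.

For $0\le k\le r$, let
$$f_k(x,u_1,\ldots,u_k)\triangleq\int_{[-2,2]^{r-k}}g\,\mathrm du_{k+1}\cdots\mathrm du_r .$$
We construct a quadrature rule for each $f_k$ directly from $g$. The size of the rule then does not depend on the size of any approximation of $f_k$, which is what prevents the exponent from growing exponentially in $r$.

Fix $k\ge1$ and a point $x'=(x,u_1,\ldots,u_{k-1})$ with coordinates in $[-2,2]$. Put $t=u_k$, $m=r-k$, and $y=(u_{k+1},\ldots,u_r)$, and write $g=p(t,y)/q(t,y)$. Choose an integer $D\in[20S,20S+4)$ with $D\equiv2m+2\pmod4$. With $c_0=2^{-D}$ and $c_1=\cdots=c_m=1$, define
$$F_t(y_0,y)\triangleq y_0^D\,q(t,y/y_0)^2+(1+t^{2S+2})\sum_{i=0}^mc_iy_i^D,\qquad
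\hat f(t)\triangleq\int_{\mathbb R^m}\frac{p(t,y)}{\sqrt{F_t(1,y)}}\,\mathrm dy .$$

**Lemma 2.** *For $t\in[-2,2]$, we have $|\hat f(t)-f_k(x',t)|\le4^{m+1}\eta$.*

*Proof.* If $\|y\|_\infty\le1/2$, then $0\le F_t-q^2\le2^{2S+3}(m+1)2^{-D}$. Since $q\ge1$ and $|p|\le4^S$, the two integrands differ by at most $2^{-S}$. If $1/2<\|y\|_\infty\le2$, both have absolute value at most $\eta$. If $\|y\|_\infty>2$, the integrand of $\hat f$ has absolute value at most $4^S\|y\|_\infty^{S-D/2}$, whose integral over this region is at most $2^{6S-D/2}\le2^{-S}$. ∎

We locate the singularities of $\hat f$ with a Macaulay matrix, perturbed as in [20]. Put $\nu=(m+1)(D-2)+1$. Each monomial $y^\alpha$ of degree $\nu$ in $y_0,\ldots,y_m$ is divisible by some $y_i^{D-1}$. Take the least such $i$, and let row $\alpha$ of a square matrix $M(t)$ be the coefficient vector of
$$y^\alpha y_i^{1-D}\,\partial_iF_t/(Dc_i).$$
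The matrix has at most $(\nu+1)^m\le E$ rows, and it equals $t^{2S+2}I$ plus terms of lower degree in $t$. Therefore
$$\Delta(t)\triangleq\det M(t)$$
is monic of degree at most $E$, for every $x'$. Its coefficients are fractions of size $E$ in $x'$.

**Lemma 3.** *Let $t_0\in[-1,1]$ and $0<\rho\le1/8$. If $\Delta$ has no zero in the disc $|t-t_0|<8\rho$, then $\hat f$ extends holomorphically to this disc, and $|\hat f(t)|\le(2/\rho)^E$ for $|t-t_0|\le4\rho$.*

*Proof.* Since $\Delta$ is monic, $|\Delta(t)|\ge\rho^E$ on the smaller disc. If $m=0$, then $\hat f=p/\sqrt{c_0\Delta}$ and the claim follows. Assume $m\ge1$, and now let $y$ denote $(y_0,\ldots,y_m)$.

*Step 1: A smooth family.* Apply $M(t)$ to the vector of monomials $(y^\alpha)_\alpha$. For complex $y$ with $\|y\|_\infty=1$, this gives
$$1\le\|M(t)^{-1}\|_\infty\,2^D\,\|\nabla F_t(y)\|_\infty .$$
Hence the hypersurfaces
$$X_t\triangleq\{[y:w]\in\mathbb{CP}^{m+1}:w^D=F_t(y)\}$$
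are smooth throughout the larger disc. On the smaller disc, Cramer's rule gives
$$\|\nabla F_t(y)\|_\infty\ge(\rho/2)^E\qquad\text{whenever }\|y\|_\infty=1.\tag{4}$$
We give $X_t$ the Fubini–Study metric. Its volume is $D$ times that of $\mathbb{CP}^m$. On $X_t$ we have $|w|\le2^E\|y\|_\infty$.

*Step 2: $\hat f$ is a period.* Let $p^h$ be the homogenization of $p(t,\cdot)$ to degree $D/2-m-1$, which is even. On $X_t$, define
$$\omega_t\triangleq p^h\,w^{-D/2}\sum_{i=0}^m(-1)^iy_i\bigwedge_{j\ne i}\mathrm dy_j .$$
Let $G=w^D-F_t$, and let $\zeta_1,\ldots,\zeta_{m+1}$ be the affine coordinates of a chart $y_j=1$. Wherever $\partial G/\partial\zeta_l\ne0$,
$$\omega_t=\pm D\,p^hw^{D/2-1}\,\frac{\bigwedge_{i\ne l}\mathrm d\zeta_i}{\partial G/\partial\zeta_l}.$$
So $\omega_t$ is a holomorphic $m$-form. In particular, it is harmonic and its class is primitive.

At any point, use the chart in which $|y_j|$ is largest. By (4) and Euler's identity for $G$, some $|\partial G/\partial\zeta_l|$ is at least $(\rho/2)^E$. All affine coordinates have modulus at most $2^E$. Therefore
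$$\|\omega_t\|_{L^2(X_t)}\le(2/\rho)^E\qquad\text{for }|t-t_0|\le4\rho.\tag{5}$$

For real $t$, we have $F_t\ge2^{-E}$ on the real unit sphere $\mathbb S^m$. The map $y\mapsto[y:F_t(y)^{1/D}]$ on $\mathbb S^m$ thus defines a cycle $\gamma_t$ in $X_t$ that varies continuously with $t$. Central projection of the two hemispheres gives
$$\int_{\gamma_t}\omega_t=\int_{\mathbb S^m}p^hF_t^{-1/2}=2\hat f(t),$$
because $p^h$ has even degree. Transporting the homology class of $\gamma_{t_0}$ through the smooth family extends this period holomorphically to the larger disc.

*Step 3: The size of the cycle.* We claim that every smooth closed $m$-form $\alpha$ on $X_{t_0}$ satisfies
$$\Big|\int_{\gamma_{t_0}}\alpha\Big|\le2^E\|\alpha\|_{L^2(X_{t_0})}.\tag{6}$$
Choose $\delta=2^{-E}$ so that $\operatorname{Re}F_{t_0}\ge2^{-E}$ within complex distance $\delta$ of $\mathbb S^m$. Let $\mathcal B$ be the set of unitary matrices $T$ with $\|T-I\|\le\delta$. It is connected, and a covering argument shows that its Haar measure is at least $(\delta/3)^{2(m+1)^2}\ge2^{-E}$.

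For $T\in\mathcal B$, the map $\gamma^T(y)=[Ty:F_{t_0}(Ty)^{1/D}]$, with the principal root, is $2^E$-Lipschitz and homotopic to $\gamma_{t_0}$. By Stokes' theorem,
$$\Big|\int_{\gamma_{t_0}}\alpha\Big|\le2^E\int_{\mathbb S^m}|\alpha|(\gamma^T(y))\,\mathrm dy.$$
Average this over $T\in\mathcal B$. For fixed $y$ and Haar-distributed $T$, the point $[Ty]$ is uniform on $\mathbb{CP}^m$. Writing $\mathrm{pr}[y:w]=[y]$, we obtain
$$\Big|\int_{\gamma_{t_0}}\alpha\Big|\le2^E\int_{\mathbb{CP}^m}\sum_{z\in\mathrm{pr}^{-1}(a)}|\alpha|(z)\,\mathrm da\le2^E\int_{X_{t_0}}|\alpha| .$$
The last step is the area formula, since $\mathrm{pr}$ is $2^E$-Lipschitz on $X_{t_0}$. The Cauchy–Schwarz inequality now gives (6).

*Step 4: Conclusion.* For $|t-t_0|\le4\rho$, transport the class of $\omega_t$ to $X_{t_0}$, and let $\alpha$ be its harmonic representative there. The primitive cohomology has dimension at most $D^{m+2}\le E$. Lemma 7, applied to the rescaled disc, gives $\|\alpha\|_{L^2}\le2^E\|\omega_t\|_{L^2}$. Since $2\hat f(t)=\int_{\gamma_{t_0}}\alpha$, the lemma follows from (5) and (6). ∎

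**Lemma 4.** *One can compute at most $E$ pairs of fractions $t_j(x')$, $\lambda_j(x')$ of size $E$ such that, whenever $\|x'\|_\infty\le2$,*
$$|t_j|\le2,\qquad\sum_j|\lambda_j|\le3,\qquad\Big|f_{k-1}(x')-\sum_j\lambda_jf_k(x',t_j)\Big|\le2^{\mathcal O(r)}\eta .$$

*Proof.* Apply Lemma 6 to $\Delta$, with a precision $B$ to be chosen. Clamp the resulting values to $[-1,1]$, add $\pm1$, and sort. This gives
$$-1=a_0\le\cdots\le a_J=1,$$
where $J\le E$ does not depend on $B$. The real part of every zero of $\Delta$ either lies outside $[-1,1]$ or is within $2^{-B}$ of some $a_i$.

Define a rule on $[0,1]$ as follows. For $1\le i<l$, cut $[2^{-i-1},2^{-i}]$ and its mirror image about $1/2$ into eight equal pieces each. On each piece use Gauss–Legendre quadrature with $n_0$ nodes. Map this rule affinely onto every $[a_i,a_{i+1}]$. The weights are nonnegative and sum to at most $2$.

We first apply the rule to $\hat f$, which is bounded by $2^{\mathcal O(S)}$ on $[-1,1]$. The uncovered end segments and the intervals $[a_i,a_{i+1}]$ shorter than $2^{-l}$ have total length at most $(J+4)2^{-l}$. They contribute an error of at most $2^{-S}$ for a suitable $l=\mathcal O(S+\log J)$.

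Every piece of a longer interval has half-length $\rho\ge2^{-2l-4}$, and its midpoint is at least $16\rho$ from every $a_i$. If $B\ge2l+4$, Lemma 3 applies at this midpoint. By Cauchy's estimate, the Taylor polynomial of degree $2n_0-1$ approximates $\hat f$ on the piece within $2(2/\rho)^E4^{-2n_0}$. The rule integrates this polynomial exactly. So a suitable $n_0\le E$ makes the total error on these pieces at most $2^{-S}$.

By Lemma 2 and the nonnegativity of the weights, the rule integrates $f_k(x',\cdot)$ over $[-1,1]$ with error $2^{\mathcal O(r)}\eta$. On the rest of $[-2,2]$, we have $|f_k|\le4^m\eta$.

It remains to express the rule by fractions. Clamping takes a median of three numbers, so two applications of Lemma 5 approximate each $a_i$ by a fraction within $2^{-B+1}$. Round the Gauss–Legendre nodes and weights to $B$ bits. Since $f_k$ is bounded and Lipschitz with constants $2^{\mathcal O(S)}$, a sufficiently large $B\le E$ changes the sum by at most $2^{-S}$ and ensures the first two inequalities. We have composed a bounded number of families of size $B^{\mathcal O(1)}$ with the coefficients of $\Delta$, so all sizes are at most $E$. ∎

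*Main proof.* Put $\tilde f_r\triangleq g$ and, using the rule of Lemma 4 for index $k$,
$$\tilde f_{k-1}(x')\triangleq\sum_j\lambda_j(x')\,\tilde f_k(x',t_j(x')).$$
In each step the error is at most tripled and then increased by $2^{\mathcal O(r)}\eta$. Hence $\tilde g\triangleq\tilde f_0$ has error $2^{\mathcal O(r)}\eta$.

Each step substitutes a fraction of size $E$ for one variable, multiplies by a fraction of size $E$, and adds at most $E$ terms. It therefore multiplies the size by $E^{\mathcal O(1)}$. The final size is $E^{\mathcal O(r)}=S^{\mathcal O(r^2)}$. All polynomials that are written out, including $\Delta$, have at most $n$ variables. Evaluation and interpolation compute them in time $S^{\mathcal O(r^2n)}$. ∎

## Appendix D: Proof of Theorem 3

Put $n=r(H-1)$, and let $b$ be an integer within a factor $2$ of $C_1(rH+\log(\Lambda/\epsilon))$, where $C_1$ is a large absolute constant.

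*Step 1: Rounding and projection.* Compute rational approximations $\tilde c_w,\tilde g_{w,t}$ with error at most $2^{-b}/(\kappa H)$ per coefficient. Every matrix that is inverted or factored, or whose log-determinant is taken, has eigenvalues between $2^{-\mathcal O(L)}$ and $2^{\mathcal O(L)}$. So this takes time $(L+b)^{\mathcal O(1)}$ per leaf.

A node $v$ of depth $1\le t<H$ has at most $A^{H-1}$ leaves $w$ below it. Their vectors $\tilde g_{w,t}$ span a space of dimension at most $r$. Gram–Schmidt orthogonalization gives a matrix $O_v\in\mathbb R^{r\times\kappa}$ with orthonormal rows whose span contains this space. The computation is exact in rational arithmetic, except for the final normalization of the rows.

Put $\xi_t\triangleq O_{v_t}x_t$, so that $\tilde g_{w,t}^\top x_t=(O_{v_t}\tilde g_{w,t})^\top\xi_t$ for $w$ below $v_t$. Round $\tilde c_w$ and these new coefficients to multiples of $2^{-b}$, and call the resulting affine function $\ell'_w(\xi)$. Under every policy,
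$$|\mathbb E\,\ell_{v_H}(x)-\mathbb E\,\ell'_{v_H}(\xi)|\le(n+2)2^{-b}.$$

Define $U'_v$ from $\ell'_w$ as in (2). Given the past and $v_t$, the vector $\xi_t$ is standard Gaussian in $\mathbb R^r$. The telescoping argument of Lemma 1, applied to $\pi$ and to an optimal policy, gives
$$V_0^*-V_0^\pi\le2(n+2)2^{-b}+\sum_{t=0}^{H-1}\mathbb E\Big[\max_{v\in\mathrm{ch}(v_t)}U'_v-U'_{v_{t+1}}\Big].\tag{7}$$
Each $U'_v$ is $2\Lambda$-Lipschitz and satisfies $|U'_v(\xi)|\le2\Lambda(1+\sqrt n+\|\xi\|)$.

*Step 2: Backward recursion.* Use the variables $u=\xi/b$. On the cube $\|u\|_\infty\le2$, we have $|U'_v|\le\Gamma\triangleq8\Lambda nb$. The density of $u_t$ is
$$\varphi(u_t)=(b^2/2\pi)^{r/2}e^{-b^2\|u_t\|^2/2},$$
which is at most $2^{-b}$ when $\|u_t\|_\infty>1/2$. Truncating and rounding its Taylor series gives a polynomial $W$ of size $b^{\mathcal O(1)}$ with $|W-\varphi|\le2^{-b}$ on $[-2,2]^r$.

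At a leaf, put $\tilde U_w(u)\triangleq\ell'_w(bu)$. At any other node $v$ of depth $t\ge1$, approximate $\max_{v'\in\mathrm{ch}(v)}\tilde U_{v'}$ by Lemma 5 with $B=A+b$. Multiply the result by $W(u_t)$, and integrate out $u_t$ by Theorem 2 with $S\ge A+b$ and $\eta=4\Gamma2^{-b}$. This defines $\tilde U_v$.

As long as the accumulated error is at most $1$, the approximate maximum is bounded by $2\Gamma\le2^b$, so both results apply. Exact maximization and integration against $\varphi$ do not increase a uniform error. Each stage adds four errors:

- at most $2^{-b}$ from Lemma 5;
- at most $2\Gamma4^r2^{-b}$ from replacing $\varphi$ by $W$;
- at most $2^{\mathcal O(r)}\eta$ from Theorem 2;
- at most $\Gamma\sqrt r\,e^{-b^2}$ from the Gaussian mass outside the cube, by the Cauchy–Schwarz inequality.

Consequently, for large $C_1$ and all $u$ in the cube,
$$|\tilde U_v(u)-U'_v(bu)|\le H2^{\mathcal O(r)}\Gamma2^{-b}\le\epsilon/(8H).$$

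*Step 3: Execution.* After stage $t$, compute $(\xi_1,\ldots,\xi_t)/b$ to within $2^{-b}/b$ per coordinate and clamp it to the cube. Evaluate $\tilde U_v$ exactly at this rational point for each child $v$, and select the largest.

If the true point lies in the cube, the gap in (7) is at most $\epsilon/(4H)+4\Lambda\sqrt n\,2^{-b}$. The true point lies outside with probability at most $ne^{-2b^2}$. By the Cauchy–Schwarz inequality, this event contributes at most $2\Gamma\sqrt n\,e^{-b^2}$ to the expected gap. For large $C_1$, the right side of (7) is therefore at most $\epsilon$.

*Step 4: Time.* Step 1 and the computation of the innovations take time $A^H(L+\log(1/\epsilon))^{\mathcal O(1)}$. The leaves have size $\mathcal O(b)$. Starting from the bound $A+\mathcal O(b)$, each of the $H-1$ backward stages raises the size to a power $C_2r^2$, where $C_2$ is absolute. There are at most $2A^H$ nodes and at most $n$ variables. All fractions are thus computed and evaluated in time
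$$(A+b)^{\mathcal O(n)(C_2r^2)^{H-1}}.$$
Finally, $A+b\le(A+\log(\Lambda/\epsilon))^{\mathcal O(rH)}$ and $\mathcal O(r^2H^2)(C_2r^2)^{H-1}\le(Cr)^{2H}$. ∎

## Appendix E: Proof of Theorem 4

Take a 3-CNF formula with at most $m$ variables and at most $m$ clauses, and let $2\le\kappa\le m$. We encode assignments in the orbits of a tent map. Iterated tent maps also underlie the lower bounds for quantifier elimination in [21]. All expectations below are over independent standard Gaussian variables.

*Step 1: An expression that detects satisfiability.* Let $T(x)=\min(3x,3-3x)$ and $\rho=3^{-m}/10$. Define
$$K_1(x,y)\triangleq\max(0,\rho-|T(x)-y|).$$
For $j\ge2$, write $j=j_1+\cdots+j_l$ with $l=\min(j,\kappa)$ and $1\le j_i\le\lceil j/\kappa\rceil$, and define
$$K_j(u_0,u_l)\triangleq\mathbb E_{u_1,\ldots,u_{l-1}}\min_iK_{j_i}(u_{i-1},u_i).$$
To the $j$-th variable and its negation, assign the respective functions
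$$\mathbb E_y\min\big(K_j(x,y),\max(0,y-0.6)\big),\qquad\mathbb E_y\min\big(K_j(x,y),\max(0,0.4-y)\big).$$
Take the maximum of these over the literals of each clause, then the minimum over the clauses, and then the expectation over $x$. Call the result $\Phi\ge0$.

Since $T$ is $3$-Lipschitz, $K_j(x,y)>0$ implies $|T^j(x)-y|<\rho\,3^j/2\le0.05$. So if $\Phi>0$, there is an $x$ for which the assignment "variable $j$ is true if and only if $T^j(x)>1/2$" satisfies the formula.

Conversely, take a satisfying assignment. The inverse branches $y/3$ and $1-y/3$ of $T$ give an orbit $a_0,\ldots,a_m$ in $[0,1]$ with $a_j\ge2/3$ for true variables and $a_j\le1/3$ for false ones. The interval $I_j$ of radius $\rho/8$ about $a_j$ has Gaussian measure at least $\rho/20$, and $K_1\ge\rho/2$ on $I_i\times I_{i+1}$. Since $l-1+\max_ij_i\le j$, induction gives $K_j\ge(\rho/20)^j$ on $I_i\times I_{i+j}$. Hence
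$$\Phi\ge\theta\triangleq(\rho/20)^{m+2}.$$

The expression $\Phi$ has affine leaves. Its gates can be taken to be maxima and minima of $\kappa$ arguments and expectations over $\kappa$ variables, and its depth is $\mathcal O(\log_\kappa m)$. By repeating arguments and adding unused variables, we may assume that all leaves have the same depth and all gates on a level have the same type.

*Step 2: Removing minima.* Write each subexpression as $g-h$, with $h=0$ at the leaves. Expectations act on $g$ and $h$ separately, and
$$\max_i(g_i-h_i)=\max_i\Big(g_i+\sum_{j\ne i}h_j\Big)-\sum_jh_j,$$
$$\min_i(g_i-h_i)=\sum_jg_j-\max_i\Big(h_i+\sum_{j\ne i}g_j\Big).$$
Regard each plain sum as a maximum of $\kappa$ copies of itself. Then $\Phi=g-h$, where $g$ and $h$ use only maxima, expectations, and sums of $\kappa$ terms, with the same gate type on corresponding levels. The depth has at most doubled. All subexpressions have $m^{\mathcal O(1)}$ gates and Gaussian $L^2$ norm $m^{\mathcal O(1)}$.

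*Step 3: Removing sums.* For $a\in\mathbb R^\kappa$, let $\psi(a)=\mathbb E\max_i(u_i+a_i)$. The derivative $\partial_i\psi(a)$ is the probability that $i$ attains the maximum. It differs from $1/\kappa$ by at most the total variation distance between $\mathcal N(a,I)$ and $\mathcal N(0,I)$, which is at most $\|a\|$. Thus, for $M>0$,
$$\Big|\mathbb E_u\max_i(Mu_i+\kappa f_i)-M\psi(0)-\sum_if_i\Big|\le\frac{\kappa^3}M\sum_if_i^2 .$$

Replace every sum $\sum_if_i$ by $\mathbb E_u\max_i(Mu_i+\kappa f_i)$, with fresh variables $u$. By induction, each subexpression changes by a constant that depends only on its level, plus an error. If the errors on one level have Gaussian $L^1$ norm at most $e$, then those on the next have norm at most $\kappa^2e+m^{\mathcal O(1)}/M$.

The constants cancel between $g$ and $h$. For a suitable integer $M=m^{\mathcal O(1)}/\theta$, the new expressions therefore satisfy $|\tilde g-\tilde h-\Phi|\le\theta/4$.

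Move all affine terms and positive factors to the leaves, and insert trivial gates so that maxima and expectations alternate. Join $\tilde g$ and $\tilde h+\theta/2$ under a common root. This is a tree of the form (2) with $A=\kappa$ and $H\le C_0\log_\kappa m$, where $C_0$ is absolute. The first branch is better by at least $\theta/4$ if the formula is satisfiable, and worse by at least $\theta/4$ otherwise.

*Step 4: Realizing the tree by a GP.* Give each non-root node a macro-action consisting of $\kappa$ locations of its own. Let $\sigma_n^2=1/2$. The outputs at the starting location $s_0$ and at all locations of non-leaf nodes are independent $\mathcal N(0,1/2)$ variables. The prior datum is $z_0=1$.

For a leaf $w$ with ancestors $v_1,\ldots,v_{H-1}$ and affine function $\ell_w$, give each of its locations the output
$$\frac2\kappa\Big(c_wy_{s_0}+\sum_{t<H}g_{w,t}^\top y_{v_t}\Big),$$
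where $y_v$ is the vector of outputs at $v$. Then $x_t=z_t$ for $t<H$, all rewards before the last are zero, and the last reward is $\ell_w(x)$. The instance is rational and is built in time $m^{\mathcal O(1)}$.

*Step 5: Conclusion.* Put $\epsilon=\theta/8$, so that $L+\log(1/\epsilon)=m^{\mathcal O(1)}$. By (3), the first macro-action of an $\epsilon$-Bayes-optimal deterministic policy decides satisfiability.

Let $c=1/(4C_0)$. For fixed $\kappa$, we have $\kappa^{cH}\le m^{1/4}$. For fixed $H\ge C_0$, take $\kappa=\lceil m^{C_0/H}\rceil$ and pad the tree to depth $H$, which gives $\kappa^{cH}\le2^{cH}m^{1/4}$. In both cases the supposed algorithm runs in time $2^{m^{1/4+o(1)}}$. A 3-CNF formula with $n$ variables has $\mathcal O(n^3)$ distinct clauses, so this time is $2^{o(n)}$, contradicting ETH. ∎

## Appendix F: Auxiliary Results

A sum or product of $k$ fractions of size $S$ has size $\mathcal O(kS)$. Substituting fractions of size $S'$ for $k$ variables of a fraction of size $S$ gives size $\mathcal O(kSS')$. To see this, multiply the numerator and the denominator by the $S$-th powers of the $k$ inner denominators, which keeps the denominator at least $1$.

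Call a family of fractions indexed by an integer $B\ge2$ *explicit* if their sizes and numbers of variables are $B^{\mathcal O(1)}$, and their numerators and denominators can be evaluated at a rational point in time polynomial in $B$ and the length of the point. After fractions of size $S$ in $n$ variables are substituted into such a family, the result can be written out in time $(BS)^{\mathcal O(n)}$ by interpolation on an integer grid.

We use a variant of Newman's construction [10]. For a positive integer $K$, put $\delta=2^{-K}$ and
$$P(w)\triangleq\prod_{j=-K}^K(2^j+w)^{4K^2},\qquad\vartheta(w)\triangleq\frac{P(w)}{P(w)+P(-w)} .$$
On the real line, $0\le\vartheta\le1$ and the denominator is at least $P(0)=1$. For complex $w$ with $2^{-K}\le|w|\le2^K$ and $|\operatorname{Re}w|\ge|w|/K$,
$$|\vartheta(w)-\mathbb 1[\operatorname{Re}w>0]|\le\delta,\qquad|P(w)+P(-w)|\ge1/2.\tag{8}$$
Indeed, suppose by symmetry that $\operatorname{Re}w>0$. Then $|P(w)|\ge1$, and every ratio $|2^j-w|^2/|2^j+w|^2$ is at most $1$. For $2^j\in[|w|,2|w|]$, this ratio is at most $1-8/(9K)$. So $|P(-w)/P(w)|\le\delta/2$, which gives (8).

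In the next two proofs, $K$ is a sufficiently large fixed power of $B$.

**Lemma 5.** *For $k\le D\le B$, an explicit fraction approximates the $k$-th smallest of $u_1,\ldots,u_D\in[-2^B,2^B]$ within $2^{-B}$.*

*Proof.* Let $u_{(k)}$ be that value and $\eta=2^{-B-2}$. Put
$$N_i^\pm=\sum_j\vartheta(u_i-u_j\pm2\eta),\qquad w_i=\vartheta\big(k-\tfrac12-N_i^-\big)\,\vartheta\big(N_i^+-k+\tfrac12\big).$$
By (8), the following hold:

- If $u_i=u_{(k)}$, then $N_i^-\le k-1+D\delta$ and $N_i^+\ge k-D\delta$, so $w_i\ge1/2$.
- If $u_i\ge u_{(k)}+3\eta$, then $N_i^-\ge k-D\delta$, so $w_i\le\delta$.
- If $u_i\le u_{(k)}-3\eta$, then $N_i^+\le k-1+D\delta$, so $w_i\le\delta$.

Hence $\sum_iw_iu_i/(\delta+\sum_iw_i)$ is within $3\eta+\mathcal O(D2^B\delta)\le2^{-B}$ of $u_{(k)}$. Its denominator is at least $\delta$ at every real point, so clearing denominators gives an explicit fraction. ∎

**Lemma 6.** *For $D\le B$, there is a list of at most $4D^6$ explicit fractions in the coefficients of a monic real polynomial of degree $D$ with the following property. If the absolute values of the coefficients sum to at most $2^B$, then the real part of every complex root is within $2^{-B}$ of the value of some fraction in the list.*

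*Proof.* The roots $z_1,\ldots,z_D$ have modulus at most $2^B$. Let $\eta=2^{-B-1}/(16D^4)$, and let $\mathcal L_0,\ldots,\mathcal L_{D-1}$ be the Lagrange basis polynomials for the nodes $0,\ldots,D-1$. The list is indexed by
$$\sigma\in\{0,\ldots,D^2\},\quad\tau\in\{\eta,2\eta,\ldots,(D^2+1)\eta\},\quad k\in\{0,\ldots,D-1\},\quad\mu\in\{1,\ldots,D\}.$$
With $c=1+\sigma\sqrt{-1}$, put
$$w_{ij}=c(z_i-z_j)-\tau,\qquad Z=\frac1\mu\sum_iz_i\,\mathcal L_k\Big(\sum_j\vartheta(w_{ij})\Big).$$

*Choice of the parameters.* For $z\ne0$, at most one $\sigma$ satisfies $|\operatorname{Re}cz|<|z|/(8D^2)$, since two such values would force $|\operatorname{Re}z|+|\operatorname{Im}z|<|z|$. So some $\sigma$ satisfies
$$|z_i-z_j|\le8D^2|\operatorname{Re}c(z_i-z_j)|\qquad\text{for all }i,j.\tag{9}$$
Each pair $(i,j)$ has $|\operatorname{Re}w_{ij}|<\eta/2$ for at most one $\tau$. So some $\tau$ gives $|\operatorname{Re}w_{ij}|\ge\eta/2$ for all pairs. Together with (9) and $\tau\le2D^2\eta$, this implies $|w_{ij}|\le\mathcal O(D^6)|\operatorname{Re}w_{ij}|$. Thus (8) applies to every $w_{ij}$.

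*Accuracy.* For these parameters, $\sum_j\vartheta(w_{ij})$ is within $D\delta$ of the integer
$$n_i=\#\{j:\operatorname{Re}cz_j<\operatorname{Re}cz_i-\tau\}\in\{0,\ldots,D-1\}.$$
If $n_i=n_j$, then $|\operatorname{Re}c(z_i-z_j)|\le\tau$, so $|z_i-z_j|\le2^{-B-1}$ by (9). Given a root $z_i$, take $k=n_i$ and $\mu=\#\{j:n_j=k\}$. Then $Z$ is within $2^{\mathcal O(B^2)}\delta$ of the average of these $\mu$ roots. Hence $|Z-z_i|\le2^{-B-1}+2^{\mathcal O(B^2)}\delta$.

*Explicitness.* Write $Z=F/G$, where $G$ is a constant multiple of $\prod_{i,j}(P(w_{ij})+P(-w_{ij}))^D$. Choose the constant, with $B^{\mathcal O(1)}$ bits, so that $F$ and $G$ have Gaussian integer coefficients and $|G|\ge1$ whenever (8) applies to all $w_{ij}$.

Both $F$ and $G$ are symmetric polynomials of degree $B^{\mathcal O(1)}$ in the roots. They are therefore Gaussian integer polynomials of no larger degree in the coefficients. When the coefficients lie in the complex unit polydisc, the roots have modulus at most $2$, so $|F|,|G|\le2^{B^{\mathcal O(1)}}$. Cauchy's estimate then bounds the coefficient sums of $F$ and $G$ by $2^{B^{\mathcal O(1)}}$.

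At a rational point, the values of $F$ and $G$ have a known denominator. They are found exactly by approximating the roots to polynomially many bits, which takes polynomial time [22], and rounding.

The fraction in the list is $\operatorname{Re}(F\bar G)/(|G|^2+\delta)$, with numerator and denominator multiplied by $2^K$. When $|G|\ge1$, it is within $\delta|Z|$ of $\operatorname{Re}Z$. ∎

The last result is the classical estimate of Griffiths, Schmid, and Simpson [14]–[16]; see also [17]. We recall its derivation to make the constant explicit.

**Lemma 7.** *Let $(X_t)_{|t|<1}$ be a smooth holomorphic family of projective manifolds of dimension $m\ge1$, whose primitive cohomology in degree $m$ has dimension $h$. For a flat section $v$ of this cohomology, let $\|v\|_t$ be the $L^2$ norm of its harmonic representative on $X_t$. Then $\|v\|_0\le e^{2m\sqrt h}\|v\|_t$ for $|t|\le1/2$.*

*Proof.* The primitive cohomology is a polarized variation of Hodge structure, and $\|\cdot\|_t$ is its Hodge norm. Let $\theta$ be its Higgs field, which lowers the Hodge index by one, and let $|\cdot|$ be the Hilbert–Schmidt norm. The structure equations of such a variation [16], [17] give
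$$\partial_t\|v\|_t^2=-2\langle\theta v,v\rangle,\qquad\partial_t\partial_{\bar t}\log|\theta|^2\ge\frac{|[\theta,\theta^*]|^2}{|\theta|^2}\quad\text{where }\theta\ne0.$$
Let $Y$ act as multiplication by $j$ on the component of type $(j,m-j)$. Then $[Y,\theta]=-\theta$, so
$$|\theta|^2=|\operatorname{tr}(Y[\theta,\theta^*])|\le m\sqrt h\,|[\theta,\theta^*]|.$$
It follows that $\partial_t\partial_{\bar t}\log|\theta|^2\ge|\theta|^2/(m^2h)$. The Ahlfors–Schwarz lemma gives $|\theta|\le m\sqrt{2h}/(1-|t|^2)$. The gradient of $\log\|v\|_t$ has length at most $2|\theta|$, and integrating along a radius proves the claim. ∎
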